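\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Es}{\mathcal E}
\newcommand{\As}{\mathcal A}
\newcommand{\Ts}{\mathcal T}
\newcommand{\Xs}{\mathcal X}
\newcommand{\ep}{\varepsilon}

\title{Optimal Tracking of Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data sources that must be fused rarely stand still. Streaming algorithms can follow the Wasserstein barycenter of moving distributions in practice, but the best possible accuracy has not been identified. We determine it. Suppose each of $J$ distributions on $[0,1]^d$ yields one sample per step and moves by at most $\Delta$ in $W_1$ between steps. Then the minimax excess barycentric cost is $\Delta^{\min\{1/3,\,2/(d+1)\}}$, up to logarithmic factors, with no regularity assumptions. For $d\ge5$, forgetting old samples cannot achieve this rate: sliding windows, exponential discounting and all other decreasing weights incur error of order at least $\Delta^{2/(d+2)}$, even when tuned in hindsight. We attain the optimal rate with a parallel algorithm that does not need to know $\Delta$, has polynomial size in fixed dimension, and extends to compact manifolds. The analysis rests on a decomposition of convex functions into simple bumps, of which only a few can be steep.
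\end{abstract}

\section{Introduction}

Consider a network of sensors, each reporting measurements from its own distribution. The Wasserstein barycenter~\cite{AC} summarizes these distributions in a way that respects their geometry. When the sensors or their surroundings move, the summary has to move too. Old measurements then become misleading, while recent ones are too few to describe a distribution in detail.

Staib, Claici, Solomon and Jegelka~\cite{Staib} gave a parallel streaming algorithm for barycenters and showed experimentally that it follows moving inputs. In their experiment, each distribution is displaced slightly whenever a sample is drawn, and the estimate is averaged over a sliding window. Their theorems concern fixed inputs. How accurately can a barycenter be tracked if the inputs move by $\Delta$ per sample? And is a window the right way to use the past?

We show that, up to logarithms, the best possible excess cost in dimension $d$ is
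\[
\Delta^{1/3}\quad(d\le5),\qquad\qquad \Delta^{2/(d+1)}\quad(d\ge5).
\]
A window of samples attains this when $d\le4$, and loses a power of $\Delta$ when $d\ge5$.

Here is the intuition for large $d$. To reach accuracy $\ep$, it suffices to estimate integrals of convex functions to accuracy $\ep$. The smooth part of a convex function has about $\ep^{-d/2}$ fine details, so it needs that many samples. These details have slope only $\sqrt\ep$, so a sample stays useful for $\sqrt\ep/\Delta$ steps. Details along a crease have slope of order one and go stale after $\ep/\Delta$ steps. However, a crease is a hypersurface, and has only $\ep^{-(d-1)/2}$ details. Each kind can therefore be learned in time if $\Delta\le\ep^{(d+1)/2}$. A single window must be long enough for the first kind and short enough for the second, which requires $\Delta\le\ep^{(d+2)/2}$.

\paragraph{Contributions.}
\textbf{1.} We give a parallel algorithm that attains the rate above for arbitrary inputs (Theorem~\ref{thm:upper}). It adapts to unknown speed and to abrupt changes, and works on compact manifolds.
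\textbf{2.} We prove a multiscale decomposition of convex functions that bounds the total slope of the pieces at each scale (Theorem~\ref{thm:bumps}).
\textbf{3.} We prove a matching lower bound for all estimators, which also shows that having more inputs helps by at most a factor $\log^2(2J)$ (Theorem~\ref{thm:lower}).
\textbf{4.} We show that barycenters of discounted empirical measures are suboptimal for $d\ge5$, however the discount is chosen (Theorem~\ref{thm:forget}).

\subsection{Related work}

\paragraph{Optimal transport from samples.}
Chizat et al.~\cite{Chizat} used the convexity of transport potentials and Bronshtein's entropy bound~\cite{Bronshtein} to estimate $W_2^2$ from $N$ i.i.d.\ samples with error $N^{-2/d}$, for $d\ge5$. Manole and Niles-Weed~\cite{MNW} treat other smooth costs. Our reduction to convex test functions comes from these works. Estimation of barycenters from samples of fixed distributions is studied, for example, in~\cite{CDM,LZC}.

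\paragraph{Learning under drift.}
A well-chosen window is minimax optimal for agnostic classification~\cite{BL,Long} and for the density estimation problems of Mazzetto and Upfal~\cite{MU}. Under Wasserstein drift, Anderson and Keehan~\cite{AK} propose a penalized likelihood, and Kim~\cite{Kim} studies prediction of future distributions by time-weighted matching. Closest to our setting, Keehan, Anderson and Wiesemann~\cite{KAW} bound the Wasserstein error of weighted empirical measures and optimize the weights.

We know of no earlier rate stated for tracking barycenters, but two can be deduced for $d\ge5$. Combining~\cite{KAW} with the Lipschitz bound of~\cite[Lemma 4.1]{Staib} gives $\Delta^{1/(d+1)}$ under $W_2$ drift. Combining a window with the method of~\cite{Chizat} gives $\Delta^{2/(d+2)}$. We improve on both, and show that no decreasing weights can improve the second exponent. Our estimator picks the slowest motion consistent with many confidence intervals, a principle borrowed from nonparametric regression~\cite{GN,DK}.

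\paragraph{Convex approximation.}
Our bumps are supported on Macbeath regions~\cite{Macbeath,BaranyLarman}, whose packing properties are classical. Arya, Arya, da Fonseca and Mount~\cite[Theorem 4.2]{AAFM} bound the number of disjoint Macbeath regions of each volume. Lemma~\ref{lem:volume} is an integrated analogue for functions, which we prove by the log-Laplace change of variables used by Klartag~\cite{Klartag}. Kur and Putterman~\cite{KP} use approximation on simplices to make convex regression efficient. The additional ingredient needed for tracking is control of the slopes of the pieces.

\section{Background}

For a continuous cost $c$ on a product of compact metric spaces, let $OT_c(\mu,\nu)$ be the least expected cost of a coupling of $\mu$ and $\nu$. Kantorovich duality~\cite{Villani} states that
\begin{equation}\label{eq:dual}
OT_c(\mu,\nu)=\sup_{v}\Big\{\int v\,d\nu+\int v^c\,d\mu\Big\},\qquad v^c(x)=\min_y\{c(x,y)-v(y)\},
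\end{equation}
where $v$ ranges over continuous functions. The cost $|x-y|^p$ gives $W_p^p$, and $W_\infty$ is the least maximal displacement of a coupling. We have $W_1\le W_p\le W_\infty$, and $W_1(\mu,\nu)$ is the supremum of $\int f\,d(\mu-\nu)$ over $1$-Lipschitz $f$.

Let $Q=[0,1]^d$. At each integer time $t$, worker $j\in\{1,\dots,J\}$ receives a sample $X_{j,t}$ from a probability measure $\mu_{j,t}$ on $Q$. All samples are independent. The barycentric cost at time $t$ and its excess are
\[
F_t[\nu]=\frac1J\sum_{j=1}^JW_2^2(\mu_{j,t},\nu),\qquad \Es_t(\nu)=F_t[\nu]-\min_{\nu'}F_t[\nu'].
\]
As in~\cite{Staib}, we measure error by the excess. It is meaningful even if the barycenter is not unique.

\begin{definition}[Tracking Risk]
The inputs have \emph{$W_p$-speed at most $\Delta$} if $W_p(\mu_{j,t},\mu_{j,t-1})\le\Delta$ for all $j,t$. The \emph{tracking risk} is
\[
R_p(\Delta,J)=\inf_{\hat\nu}\ \sup\ \E\,\Es_0(\hat\nu).
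\]
The supremum is over all such inputs, and $\hat\nu$ may depend on all samples with $t\le0$.
\end{definition}

Throughout, $C$ denotes constants depending only on $d$, and $A\lesssim B$ means $A\le CB$. We set
\[
\alpha=\min\Big\{\frac13,\frac2{d+1}\Big\},\qquad \beta=\min\Big\{\frac12,\frac2d\Big\},
\]
so that $\alpha\le\beta\le2\alpha$.

\section{Algorithm}

We begin by reducing the problem to a separate estimation task for each worker. We then express that task as a linear program and state its guarantee.

\subsection{Mathematical preliminaries}

For probability measures on $Q$, define
\[
\zeta(\mu,\mu')=\sup\Big\{\Big|\int\phi\,d(\mu-\mu')\Big|:\ \phi:Q\to\R\text{ is convex and $1$-Lipschitz}\Big\}.
\]

\begin{lemma}\label{lem:reduce}
Suppose that for each $y$, the function $c(\cdot,y)$ is $\Lambda$-Lipschitz on $Q$ and $\Lambda|\cdot|^2-c(\cdot,y)$ is convex. Then $|OT_c(\mu,\nu)-OT_c(\mu',\nu)|\lesssim\Lambda\,\zeta(\mu,\mu')$ for all $\mu,\mu',\nu$.
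\end{lemma}
\begin{proof}
We have $v^c(x)=\Lambda|x|^2-\max_y\{\Lambda|x|^2-c(x,y)+v(y)\}$, a difference of two convex $C\Lambda$-Lipschitz functions. Apply~\eqref{eq:dual}.
\end{proof}

The squared distance on $Q$ satisfies the hypothesis. It is therefore enough for each worker to estimate its current distribution in the distance $\zeta$.

\subsection{Deriving the optimization problem}

Fix a worker and drop the index $j$. The worker keeps its last $N$ samples, where $N\ge2$ is a power of two, and rounds them to the nearest points of the grid $G=Q\cap N^{-2}\mathbb Z^d$. For $T\in\Ts=\{1,2,4,\dots,N\}$, let $\hat m_T$ be the empirical measure of the last $T$ rounded samples, and let $m_T=\E\hat m_T$. Our target is $m_1$, the rounded current distribution.

By a \emph{simplex} we mean a relatively open simplex of any dimension from $0$ to $d$. Every simplex is an intersection of at most $2d+1$ open or closed half-spaces. Let $\As$ be the family of subsets of $G$ cut out by such intersections. Single half-spaces cut out at most $C|G|^d$ subsets, so $|\As|\le N^C$. Put $L=\log(2N^2|\As|)$, which is of order $\log N$.

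\begin{lemma}\label{lem:conf}
With probability at least $1-1/N$, we have $\big|\sqrt{m_T(A)}-\sqrt{\hat m_T(A)}\big|\le\sqrt{L/T}$ for all $A\in\As$ and $T\in\Ts$.
\end{lemma}
\begin{proof}
The number $\hat m_T(A)$ is an average of $T$ independent Bernoulli variables and has mean $p=m_T(A)$. By~\cite[Theorem 1]{Hoeffding}, its upper or lower tail beyond $q$ has probability at most $e^{-T\,\mathrm{kl}(q\|p)}$, where $\mathrm{kl}$ is the binary relative entropy. Since $\mathrm{kl}(q\|p)\ge(\sqrt q-\sqrt p)^2$, each inequality fails with probability at most $2e^{-L}$. Take a union bound.
\end{proof}

We look for the slowest motion compatible with these inequalities. Over a number $\gamma\ge0$ and probability vectors $(\tilde m_T)_{T\in\Ts}$ on $G$, we solve
\begin{equation}\label{eq:lp}
\begin{array}{lll}
\min&\gamma\\[2pt]
\text{s.t.}&W_1(\tilde m_1,\tilde m_T)\le\gamma T&\text{for all }T\in\Ts,\\[2pt]
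&\big|\sqrt{\tilde m_T(A)}-\sqrt{\hat m_T(A)}\big|\le\sqrt{L/T}&\text{for all }T\in\Ts,\ A\in\As.
\end{array}
\end{equation}
The last constraint places $\tilde m_T(A)$ in a known interval. After introducing a transport plan for each $T$, Problem~\eqref{eq:lp} is thus a linear program. It is always feasible, since we may take $\tilde m_T=\hat m_T$.

\subsection{Algorithm and convergence}

\begin{algorithm}[h]
\caption{Barycenter Tracking}\label{alg}
\begin{algorithmic}
\State \textbf{Worker $j$:} solve Problem~\eqref{eq:lp} on the last $N$ samples and send $\tilde\mu_j:=\tilde m_1$ to the master.
\State \textbf{Master:} return a minimizer $\hat\nu$ of $\frac1J\sum_jW_2^2(\tilde\mu_j,\nu)$ over measures $\nu$ on $G$.
\end{algorithmic}
\end{algorithm}

The workers in Algorithm~\ref{alg} run in parallel and do not communicate with each other. Each solves a linear program of size at most $N^C$, and the master solves one of size at most $JN^C$. Our main upper bound is the following.

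\begin{theorem}\label{thm:upper}
For arbitrary inputs, let $\Delta_j=\max_{1\le s<N}W_1(\mu_{j,0},\mu_{j,-s})/s$. For each $j$, with probability at least $1-1/N$,
\begin{equation}\label{eq:zeta}
\zeta(\tilde\mu_j,\mu_{j,0})\lesssim(\Delta_j^\alpha+N^{-\beta})\log^2N.
\end{equation}
Consequently, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:excess}
\E\,\Es_0(\hat\nu)\lesssim\Big(\frac1J\sum_{j=1}^J\Delta_j^\alpha+N^{-\beta}\Big)\log^2N.
\end{equation}
In particular, $R_p(\Delta,J)\lesssim\Delta^\alpha\log^2(1/\Delta)$ for all $J$, all $p\in[1,\infty]$ and all $\Delta\in(0,1/2]$.
\end{theorem}

Theorem~\ref{thm:upper} is proved in Section~\ref{sec:accuracy}. Unlike the length of a window, $N$ needs no tuning: keeping the whole stream costs only the logarithm of its length.

\begin{remark}
Applying Lemma~\ref{lem:reduce} twice shows that $W_2^2(\tilde\mu_1,\tilde\mu_2)$ tracks the squared Wasserstein distance between two moving distributions at the same rate.
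\end{remark}

On average over time, only the total distance traveled matters, so the inputs may also jump.

\begin{corollary}[Abrupt changes]
For $n\ge2$, let $V=\frac1J\sum_j\sum_{t=2}^nW_1(\mu_{j,t},\mu_{j,t-1})$. At each time $t=2,\dots,n$, compute $\hat\nu_t$ by Algorithm~\ref{alg}, with $N$ the largest power of two not exceeding $t$. Then
\[
\frac1n\sum_{t=2}^n\E\,\Es_t(\hat\nu_t)\lesssim\big((V/n)^\alpha+n^{-\beta}\big)\log^2n.
\]
\end{corollary}
\begin{proof}
Let $V_j$ be the distance traveled by input $j$, and let $\Delta_j(t)$ be the quantity in Theorem~\ref{thm:upper} at time $t$. It is bounded by the Hardy--Littlewood maximal function of the sequence of step lengths. By the weak-type maximal inequality, it exceeds $x$ for at most $CV_j/x$ values of $t$. Since $\alpha<1$,
\[
\sum_t\Delta_j(t)^\alpha\le\int_0^\infty\alpha x^{\alpha-1}\min\{n,CV_j/x\}\,dx\lesssim n(V_j/n)^\alpha.
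\]
Now sum~\eqref{eq:excess} over $t$ and use the concavity of $x^\alpha$.
\end{proof}

The tracking experiment of~\cite{Staib} takes place on a sphere. The next corollary, proved in Appendix~\ref{app:manifold}, covers that setting.

\begin{corollary}[Manifolds]\label{cor:manifold}
Let $\Xs$ be a smooth, compact, connected Riemannian manifold of dimension $d$ without boundary, and define $W_p$ using geodesic distance. A variant of Algorithm~\ref{alg} satisfies~\eqref{eq:excess} for all inputs on $\Xs$, with a constant depending on $\Xs$.
\end{corollary}

\section{Tracking Accuracy}\label{sec:accuracy}

The proof of Theorem~\ref{thm:upper} splits a convex test function into bumps and assigns each bump its own window. Steep bumps need short windows, and short windows are noisy. We therefore need to know that steep bumps are rare.

\begin{theorem}[Bump decomposition]\label{thm:bumps}
Let $\phi:Q\to\R$ be convex and $1$-Lipschitz. There are a constant $\phi_0$ and finite families $\Psi_1,\Psi_2,\dots$ of functions on $Q$ such that, for every $K\ge0$,
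\[
\sup_Q\Big|\phi-\phi_0-\sum_{k=1}^K\sum_{\psi\in\Psi_k}\psi\Big|\lesssim2^{-K}.
\]
Writing $u=2^{-k}$, the family $\Psi_k$ has the following properties.
\begin{enumerate}
\item[(i)] Each $\psi$ takes values in $[0,Cu]$, and at each point at most $C$ of the $\psi$ are nonzero.
\item[(ii)] For each $\psi$ and $s\ge0$, the set $\{\psi>s\}$ is a disjoint union of at most $C$ simplices.
\item[(iii)] Each $\psi$ is $\lambda_\psi$-Lipschitz, for numbers $\lambda_\psi\ge\sqrt u$ with
\[
\sum_{\psi\in\Psi_k}\lambda_\psi\lesssim u^{-(d-1)/2}.
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:bumps} is proved in Appendix~\ref{app:bumps}. Property (iii) implies the familiar count $|\Psi_k|\lesssim u^{-d/2}$. It also says that only $Cu^{-(d-1)/2}/\lambda$ bumps have slope above $\lambda$. The algorithm never computes the decomposition, because by (ii) its constraints control every possible bump at once.

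\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a worker and assume the event of Lemma~\ref{lem:conf}. Put $\bar\Delta=\Delta_j+\sqrt d\,N^{-2}$. Rounding moves each point by at most $\sqrt d\,N^{-2}/2$, so convexity of $W_1$ gives $W_1(m_1,m_T)\le\bar\Delta T$. Hence $(m_T)$ is feasible for~\eqref{eq:lp} with $\gamma=\bar\Delta$, and the optimal $\gamma$ is at most $\bar\Delta$.

Let $\sigma_T=m_T-\tilde m_T$ and $\tau_T=(m_T+\tilde m_T)/2$. For every Lipschitz $f$ and every simplex $A$, the constraints give
\begin{equation}\label{eq:two}
\Big|\int f\,d(\sigma_1-\sigma_T)\Big|\le2\bar\Delta T\operatorname{Lip}(f),\qquad
|\sigma_T(A)|\le4\sqrt{L\,\tau_T(A)/T}.
\end{equation}
The second bound follows by factoring $m_T(A)-\tilde m_T(A)$ as a difference of squares.

Let $\ep=\bar\Delta^\alpha+N^{-\beta}$. We will show that $\zeta(m_1,\tilde m_1)\lesssim L^2\ep$. This is trivial if $\ep>1$. Otherwise let $K$ be the largest integer with $2^{-K}\ge\ep$, so that $K\lesssim L$. Decompose a convex $1$-Lipschitz function $\phi$ by Theorem~\ref{thm:bumps}. The constant integrates to zero against $\sigma_1$, and the remainder after level $K$ contributes at most $C\ep$. It remains to bound the contribution of each level $k\le K$ by $CL\ep$.

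\emph{Choice of windows.} Let $u=2^{-k}$ and $b=\bar\Delta^{-2/3}u^{(5-d)/6}$. For $\psi\in\Psi_k$, let $T_\psi$ be the smallest element of $\Ts$ that is at least $b/\lambda_\psi$, or $N$ if there is none. Then
\begin{equation}\label{eq:windows}
\frac1{T_\psi}\le\frac{\lambda_\psi}b+\frac1N,\qquad\text{and}\qquad\lambda_\psi T_\psi\le2b\ \text{ whenever }T_\psi>1.
\end{equation}
Let $f_T$ be the sum of the $\psi\in\Psi_k$ with $T_\psi=T$. We split the contribution of level $k$ into lag and noise:
\begin{equation}\label{eq:split}
\sum_{\psi\in\Psi_k}\int\psi\,d\sigma_1=\sum_{T\in\Ts,\,T>1}\int f_T\,d(\sigma_1-\sigma_T)+\sum_{\psi\in\Psi_k}\int\psi\,d\sigma_{T_\psi}.
\end{equation}

\emph{Lag.} By (i), at most $2C$ bumps contribute to any difference $f_T(x)-f_T(y)$. So~\eqref{eq:windows} gives $\operatorname{Lip}(f_T)\lesssim b/T$ for $T>1$. By~\eqref{eq:two}, the first sum in~\eqref{eq:split} is at most $CL\bar\Delta b$ in absolute value.

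\emph{Noise.} By (i), (ii) and~\eqref{eq:two},
\[
\Big|\int\psi\,d\sigma_T\Big|\le\int_0^{Cu}|\sigma_T(\psi>s)|\,ds\lesssim u\sqrt{L\,\tau_T(\psi>0)/T}.
\]
Each $\tau_T$ is a probability measure, so (i) gives $\sum_\psi\tau_{T_\psi}(\psi>0)\lesssim|\Ts|\lesssim L$. By Cauchy--Schwarz, \eqref{eq:windows} and (iii),
\[
\sum_{\psi}\Big|\int\psi\,d\sigma_{T_\psi}\Big|\lesssim Lu\Big(\sum_\psi\frac1{T_\psi}\Big)^{1/2}
\lesssim Lu\Big(\frac{u^{-(d-1)/2}}b+\frac{u^{-d/2}}N\Big)^{1/2}.
\]

\emph{Conclusion.} Substituting $b$, we bound the absolute value of~\eqref{eq:split} by
\[
CL\big(\bar\Delta^{1/3}u^{(5-d)/6}+N^{-1/2}u^{(4-d)/4}\big).
\]
Recall that $\ep\le u\le1$. If $d\le5$, the first term in parentheses is at most $\bar\Delta^{1/3}\le\ep$. If $d\ge5$, it is at most $\ep^{(d+1)/6}\ep^{(5-d)/6}=\ep$. Similarly, the second term is at most $N^{-1/2}\le\ep$ if $d\le4$, and at most $\ep^{d/4}\ep^{(4-d)/4}=\ep$ if $d\ge4$. This proves $\zeta(m_1,\tilde m_1)\lesssim L^2\ep$. Since $\zeta(m_1,\mu_{j,0})\lesssim N^{-2}$ and $2\alpha\ge\beta$, we obtain~\eqref{eq:zeta}.

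By Lemma~\ref{lem:reduce}, the master's objective differs from $F_0$ by at most $\frac CJ\sum_j\zeta(\tilde\mu_j,\mu_{j,0})$, uniformly in $\nu$. Rounding a true barycenter to $G$ changes $F_0$ by at most $CN^{-2}$. Thus
\[
\Es_0(\hat\nu)\lesssim\frac1J\sum_j\zeta(\tilde\mu_j,\mu_{j,0})+N^{-2}.
\]
Taking expectations and using $\zeta\le\sqrt d$ on the failure events gives~\eqref{eq:excess}. For the last claim, choose $N\in[1/\Delta,2/\Delta)$.
\end{proof}

\begin{remark}\label{rem:window}
Applying the noise estimate to $m_N-\hat m_N$, with every $T_\psi$ equal to $N$, bounds the error of a plain window of length $N$ by $C(N^{-\beta}\log^2N+\Delta N)$. Up to logarithms, the best $N$ gives $\Delta^{\min\{1/3,\,2/(d+2)\}}$. This equals $\Delta^\alpha$ exactly when $d\le4$.
\end{remark}

\section{Optimality}

We prove two lower bounds. The first applies to all estimators and matches Theorem~\ref{thm:upper}. The second shows that the loss in Remark~\ref{rem:window} is real.

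\subsection{Arbitrary Estimators}

One might hope that the errors of different workers average out. In the worst case they gain at most a polylogarithmic factor.

\begin{theorem}\label{thm:lower}
For all $d,J\ge1$ and $\Delta\in(0,1/2]$,
\[
R_\infty(\Delta,J)\gtrsim\frac{\Delta^{2/(d+1)}}{\log^2(2J)},\qquad R_1(\Delta,J)\gtrsim\frac{\Delta^{1/3}}{\log^2(2J)}.
\]
Hence, for $p=1$ in every dimension, and for every $p\in[1,\infty]$ when $d\ge5$,
\[
\frac{\Delta^\alpha}{\log^2(2J)}\lesssim R_p(\Delta,J)\lesssim\Delta^\alpha\log^2(1/\Delta).
\]
\end{theorem}

For the proof we need inputs whose barycenter is explicit. Take $n$ \emph{sites} $z$, each consisting of two points $z^0,z^1\in Q$ at distance $\rho$, such that all $2n$ points are at least $\rho$ apart. An array $q=(q_{jz})$ with entries in $[0,1]$ defines inputs and functions
\[
\mu_j=\frac1n\sum_z\big((1-q_{jz})\delta_{z^0}+q_{jz}\delta_{z^1}\big),\qquad H_z^q(x)=\frac1J\#\{j:q_{jz}\ge x\}.
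\]
Write $F^q$ and $\Es^q$ for the corresponding cost and excess.

\begin{lemma}\label{lem:sep}
For all arrays $q,q'$ and every $\nu$,
\[
\Es^q(\nu)+\Es^{q'}(\nu)\ge\frac{\rho^2}{2n}\sum_z\int_0^1(H_z^q-H_z^{q'})^2.
\]
\end{lemma}
\begin{proof}
Draw a uniform site $Z$ and an independent uniform $U\in[0,1]$. Let $V_j=Z^1$ if $U\le q_{jZ}$ and $V_j=Z^0$ otherwise. Then $V_j\sim\mu_j$, and
\[
\E|V_i-V_j|^2=\rho^2\,\mathrm{TV}(\mu_i,\mu_j)\le W_2^2(\mu_i,\mu_j),
\]
because the points are $\rho$-separated. Given $\nu$, glue optimal couplings of $Y\sim\nu$ with $X_j\sim\mu_j$. With $\bar V^q=\frac1J\sum_jV_j$, we get
\[
F^q[\nu]\ge\frac1{2J^2}\sum_{i,j}\E|X_i-X_j|^2\ge\frac1{2J^2}\sum_{i,j}\E|V_i-V_j|^2=\frac1J\sum_j\E|V_j-\bar V^q|^2.
\]
The law of $\bar V^q$ attains this bound, so the right side is $\min F^q$. Apply the same formula to the $2J$ inputs given by $q$ and $q'$ together. The decomposition of variance yields
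\[
\min(F^q+F^{q'})=\min F^q+\min F^{q'}+\tfrac12\E|\bar V^q-\bar V^{q'}|^2.
\]
Finally, $\bar V^q=Z^0+H_Z^q(U)(Z^1-Z^0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We combine Assouad's method with moment matching, as used for populations of coins in~\cite{TKV}. Let $k$ be the least positive integer with $k!\ge(2kJ)^2$, so that $k\lesssim\log(2J)$. For $\omega\in\{0,1\}$, let $P_\omega$ be the $\mathrm{Bin}(k,1/2)$ law conditioned on having parity $\omega$. Then $P_0(i)-P_1(i)=2^{1-k}(-1)^i\binom ki$. It follows that $P_0$ and $P_1$ have the same moments of order less than $k$. Their distribution functions differ at $i$ by $2^{1-k}\binom{k-1}i$ in absolute value, and these differences sum to one.

Fix $\eta\in(0,1/2]$. Draw independent fair bits $\omega_z$, then independent $B_{jz}\sim P_{\omega_z}$. Let the inputs at time zero be given by $q_{jz}=\frac12+\eta B_{jz}/k$. Below we specify their past so that
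\begin{equation}\label{eq:tv}
\mathrm{TV}\big(\text{data}\mid\omega_z=0,\ \text{data}\mid\omega_z=1\big)\le\frac1{2k}\qquad\text{for every }z.
\end{equation}

We first show that~\eqref{eq:tv} forces a large error. Given an estimator $\hat\nu$, let $\hat q$ minimize $\Es^{q'}(\hat\nu)$ over the finitely many possible arrays $q'$. Lemma~\ref{lem:sep} gives
\[
\Es^q(\hat\nu)\ge\frac{\rho^2}{4n}\sum_z\int_I(H_z^q-H_z^{\hat q})^2,\qquad I=[\tfrac12,\tfrac12+\eta].
\]
The conditional means of $H_z^q$ given $\omega_z=0$ and $\omega_z=1$ are at distance $\eta/k$ in $L^1(I)$. By~\eqref{eq:tv}, those of $H_z^{\hat q}$ are at distance at most $\eta/(2k)$. The triangle inequality gives $\E\int_I|H_z^q-H_z^{\hat q}|\ge\eta/(4k)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:bayes}
\E\,\Es^q(\hat\nu)\ge\frac{\rho^2\eta}{64k^2}.
\end{equation}

\emph{Atoms that split.} Let $m=\lceil\Delta^{-1/(d+1)}\rceil$, and divide $Q$ into $n=m^d$ equal cubes with centers $z$. Take $\rho=1/(2m)$ and $\eta=1/2$. At time $-s$, place the two atoms of site $z$ at $z\pm(\rho/2-\Delta s)_+e_1$, with their time-zero masses. The $W_\infty$-speed is at most $\Delta$. The two atoms coincide except during the last $\lceil\rho/(2\Delta)\rceil\le n$ steps.

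The sites of the samples are uniform and independent of $q$; condition on them. Suppose every worker visits site $z$ fewer than $k$ times during the last $n$ steps. Then the likelihood of worker $j$'s data is a polynomial of degree less than $k$ in $q_{jz}$, so the conditional law of all the data does not depend on $\omega_z$. The distance in~\eqref{eq:tv} is therefore at most $J\binom nkn^{-k}\le J/k!\le1/(2k)$. Since $\rho^2\gtrsim\Delta^{2/(d+1)}$, \eqref{eq:bayes} gives the first bound.

\emph{Mass that leaks.} Take one site, with $z^0=0$, $z^1=e_1$ and $\rho=1$, and let $\eta=\Delta^{1/3}/4$. Put $a_s=2(\eta-\Delta s)_+$. At time $-s$, input $j$ gives $z^1$ mass $\frac12(1+a_sB_{jz}/k)$. The $W_1$-speed is at most $\Delta$, and $\sum_sa_s^2\le4\eta^2(1+\eta/\Delta)\le1$.

Encode one worker's samples as signs $\xi_s$. Given $\omega$, their density with respect to fair signs is $\E_{B\sim P_\omega}\prod_s(1+a_s\xi_sB/k)$. Expand this in the orthonormal monomials $\prod_{s\in S}\xi_s$. In the difference of the two densities, the terms with $|S|<k$ cancel. Its squared $L^2$ norm is thus at most
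\[
\sum_{|S|\ge k}\prod_{s\in S}a_s^2\le\sum_{l\ge k}\frac1{l!}\le\frac2{k!}.
\]
The workers are independent given $\omega$, so the distance in~\eqref{eq:tv} is at most $J/\sqrt{k!}\le1/(2k)$. Now~\eqref{eq:bayes} gives the second bound. The final claim follows from $R_\infty\le R_p\le R_1$ and Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Estimators that Forget}

\begin{definition}[Discounted Barycenter]
A \emph{discounted barycenter} is any barycenter of measures $\hat\mu_j=\sum_{s\ge0}w_{j,s}\delta_{X_{j,-s}}$, where $w_{j,0}\ge w_{j,1}\ge\dots\ge0$ and $\sum_sw_{j,s}=1$.
\end{definition}

This includes windows, exponential smoothing and the triangular weights of~\cite{KAW}. For a single input of $W_\infty$-speed $\Delta$ in dimension $d\ge5$, the bounds of~\cite{KAW} show that a window attains $\Delta^{2/(d+1)}$. This fails as soon as there are two inputs.

\begin{theorem}\label{thm:forget}
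Let $d\ge2$ and let $\Delta$ be sufficiently small. There are two inputs on $Q$ with $W_\infty$-speed at most $\Delta$ for which the following holds with probability at least an absolute constant $p_0>0$: every discounted barycenter $\hat\nu$ satisfies
\[
\Es_0(\hat\nu)\gtrsim\Delta^{2/(d+2)}.
\]
\end{theorem}

The bound holds for all weights simultaneously. It therefore covers weights chosen with knowledge of the samples and of the true inputs.

\begin{proof}
We tilt the standard four-point example of a non-unique barycenter, and add a diffuse part. We work in $[-10,10]^d$; rescaling to $Q$ reduces the speed and changes the excess by a constant factor. Let $e=e_d$, assume $h:=\Delta^{2/(d+2)}\le1/10$, and put $v_s=e_1+\max\{h-\Delta s,-h\}\,e$. Let $U_\pm$ be uniform on the unit balls centered at $\pm8e$. The inputs are
\[
\mu_{1,-s}=\tfrac14(\delta_{v_s}+\delta_{-v_s}+U_++U_-),\qquad\mu_{2,-s}=\tfrac12(\delta_e+\delta_{-e}).
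\]
Call the age $s$ \emph{recent} if $v_s\cdot e\ge0$. The recent ages are $0,\dots,T-1$, where $T=\lfloor h/\Delta\rfloor+1\le2h^{-d/2}$.

Given $\nu$, glue optimal couplings of $Y\sim\nu$ with $X_j\sim\mu_{j,0}$, and let $\bar X=(X_1+X_2)/2$. Then
\[
F_0[\nu]=\E|Y-\bar X|^2+\tfrac14\E|X_1-X_2|^2.
\]
This identity holds for any two inputs, and shows that their barycenters are the midpoint laws of their optimal couplings. Here the optimal coupling is $X_2=\operatorname{sign}(X_1\cdot e)\,e$, and $|X_1\cdot e|\ge h$ always. Hence
\begin{equation}\label{eq:mid}
\Es_0(\nu)=\E|Y-\bar X|^2+\tfrac12\E\big[|X_1\cdot e|-X_1\cdot X_2\big]\ge\E|Y-\bar X|^2+h\,\Prb(X_1\cdot X_2<0).
\end{equation}

Let $\xi_s\in\{0,1\}$ indicate that $X_{1,-s}$ lies in one of the two balls. These are independent fair bits. A random walk with positive drift stays nonnegative with positive probability, so with some absolute probability $p_0>0$ we have $\sum_{s<i}\xi_s\ge i/4$ for all $i$. Assume this event. Let $\hat\nu$ be a discounted barycenter and write $w_s=w_{1,s}$. We may suppose $\Es_0(\hat\nu)\le h/220$, since otherwise we are done.

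\emph{Recent samples must carry constant weight.} By~\eqref{eq:mid} and Markov's inequality, $\Prb(X_1\cdot X_2<0)\le1/220$ and $\Prb(|Y-\bar X|>1/10)\le10/220$. So $\hat\nu$ has mass at least $\frac14-\frac{11}{220}=\frac15$ within distance $1/10$ of each of the points $\pm(v_0+e)/2$. The only midpoints of samples this close are, respectively, of the form $\pm(v_s+e)/2$. Thus the optimal coupling of $\hat\mu_1,\hat\mu_2$ that defines $\hat\nu$ has mass at least $1/5$ on pairs $(v_s,e)$, and at least $1/5$ on pairs $(-v_{s'},-e)$.

Monotonicity of optimal couplings gives $(v_s+v_{s'})\cdot e\ge0$ for any two such pairs in its support. So one of the two groups consists only of recent samples, and $\sum_{s<T}w_s\ge1/5$.

\emph{Recent samples are too few.} Since the weights decrease, summation by parts gives
\[
\sum_{s<T}w_s\xi_s\ge\frac14\sum_{s<T}w_s\ge\frac1{20}.
\]
Hence $\hat\nu$ gives mass at least $1/20$ to a set $S$ of at most $2T$ points $y$, all with $|y\cdot e|\ge3$. If $\bar X$ is within $r\le1$ of $S$, then $X_1$ lies in one of the balls and within $2r$ of a point $2y\pm e$ with $y\in S$. This has probability at most $CTr^d$, which is at most $1/40$ for some $r\gtrsim T^{-1/d}$. Therefore $\Prb(|Y-\bar X|>r)\ge1/40$, and~\eqref{eq:mid} gives $\Es_0(\hat\nu)\gtrsim T^{-2/d}\gtrsim h$.
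\end{proof}

\section{Conclusion and Future Directions}

We have determined, up to logarithms, how accurately a Wasserstein barycenter can be tracked under $W_1$ drift in every dimension. Up to dimension four a window suffices. From dimension five on, different features of the inputs must be averaged over different lengths of time, and no single discount does this.

Several questions remain. For $d\le4$ our matching lower bound uses $W_1$ drift, and the rate under the stricter $W_2$ or $W_\infty$ constraint is open. We have not optimized the logarithms. Finally, Algorithm~\ref{alg} is a theoretical construction: the degree of its polynomial size grows quickly with $d$, and we have not implemented it. The method of~\cite{Staib} is far cheaper and exchanges single integers. Its window averages the master's choices rather than the samples, so Theorem~\ref{thm:forget} does not apply to it directly. It would be interesting to know whether a method of that kind, perhaps with several step sizes, can reach the optimal rate.

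\appendix

\section{Bump Decomposition}\label{app:bumps}

We prove Theorem~\ref{thm:bumps}. Dividing $\phi$ by $\sqrt d$ affects only constants, so we assume $\max_Q\phi-\min_Q\phi\le1$. Extend $\phi$ to a convex $1$-Lipschitz function on $\R^d$ by $x\mapsto\min_{y\in Q}\{\phi(y)+|x-y|\}$. Put $\Phi(x)=\phi(x)+|x|^2/2$. For $0<u\le1$, define
\[
D(x,v)=\Phi(x+v)+\Phi(x-v)-2\Phi(x),\qquad M_u(x)=\{v:D(x,v)\le u\}.
\]
The function $D(x,\cdot)$ is even and convex, and $|v|^2\le D(x,v)\le2|v|+|v|^2$. So $M_u(x)$ is a symmetric convex body. It is our version of a Macbeath region. With $\mathbb B$ the unit ball,
\begin{equation}\label{eq:balls}
\tfrac u3\mathbb B\subset M_u(x)\subset\sqrt u\,\mathbb B,\qquad M_{u/2}(x)\subset M_u(x)\subset2M_{u/2}(x).
\end{equation}
We need two lemmas. The first records the usual properties of such regions.

\begin{lemma}\label{lem:mac}
\textup{(a)} If $f\in\{\phi,\Phi\}$ and $\ell$ is an affine function supporting $f$ at $x$, then $0\le f-\ell\le u$ on $x+M_u(x)$.

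\textup{(b)} If $y\in x+\frac18M_u(x)$, then $\frac14M_u(x)\subset M_u(y)\subset4M_u(x)$.
\end{lemma}
\begin{proof}
The values of $f-\ell$ at $x\pm v$ are nonnegative and sum to at most $D(x,v)$. This gives (a).

Suppose $y-x$ and $w$ lie in $\frac12M_u(x)$. Then $y\pm w\in x+M_u(x)$, and (a) gives $D(y,w)\le2u$. By convexity $D(y,w/2)\le u$. So $y-x\in\frac12M_u(x)$ implies $\frac14M_u(x)\subset M_u(y)$. If moreover $y-x\in\frac18M_u(x)$, then $x-y\in\frac12M_u(y)$, and we may exchange $x$ and $y$.
\end{proof}

The second lemma says that regions of small volume are rare. We write $|M|$ for the volume of $M$.

\begin{lemma}\label{lem:volume}
$\displaystyle\int_{[-1,2]^d}|M_u(x)|^{-2}\,dx\lesssim u^{-d}$.
\end{lemma}
\begin{proof}
For $p\in\R^d$, let $\pi_p(y)$ be the probability density proportional to $\exp((p\cdot y-\Phi(y))/u)$. Let $a(p)$ be its mean and $\Sigma(p)$ its covariance. The map $a$ is smooth, with positive definite Jacobian $\Sigma(p)/u$, so it is an injective local diffeomorphism. Integration by parts gives
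\[
p=\int\nabla\Phi\,d\pi_p=a(p)+\int\nabla\phi\,d\pi_p,
\]
so $|a(p)-p|\le1$. Thus $a$ is proper, and hence a diffeomorphism of $\R^d$. The preimage of $[-1,2]^d$ lies in $[-2,3]^d$.

A log-concave density on $\R^d$ with mean zero and identity covariance takes values in $[1/C,C]$ on $\frac19\mathbb B$~\cite[Theorem 5.14]{LV}. Therefore, for $x=a(p)$ and $v\in\frac19\Sigma(p)^{1/2}\mathbb B$,
\[
D(x,v)=u\log\frac{\pi_p(x)^2}{\pi_p(x+v)\,\pi_p(x-v)}\lesssim u.
\]
By convexity, $M_u(x)\supset C^{-1}\Sigma(p)^{1/2}\mathbb B$, so $|M_u(x)|^2\gtrsim\det\Sigma(p)$. The substitution $x=a(p)$ now gives
\[
\int_{[-1,2]^d}\frac{dx}{|M_u(x)|^2}\lesssim\int_{[-2,3]^d}\frac{u^{-d}\det\Sigma(p)}{\det\Sigma(p)}\,dp=5^du^{-d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bumps}]
\emph{Step 1: a cover at each level.} Fix $k\ge1$, and let $u=2^{-k}$ and $\theta=1/(272d)$. Choose a maximal set $S_k\subset Q$ such that the \emph{cores} $x+\theta M_u(x)$, $x\in S_k$, are disjoint. It is finite by~\eqref{eq:balls}. We regard points of $S_k$ as labeled by their level, and write $M_x=M_u(x)$ for $x\in S_k$.

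By Auerbach's lemma, every symmetric convex body lies between $\frac1dP$ and $P$ for some centered parallelepiped $P$. So we can choose a centered parallelepiped $P_x$ with
\[
\tfrac1{16d}M_x\subset P_x\subset\tfrac1{16}M_x.
\]
The sets $x+P_x$, $x\in S_k$, cover $Q$. Indeed, for $y\in Q$, maximality implies that $y+\theta M_u(y)$ meets the core of some $x\in S_k$. Applying Lemma~\ref{lem:mac}(b) twice at a common point gives $M_u(y)\subset16M_x$. Hence $y-x\in17\theta M_x\subset P_x$.

Let $B_x=x+2P_x\subset x+\frac18M_x$. Call $y\in S_k\cup S_{k-1}$ a \emph{neighbor} of $x\in S_k$ if $B_y$ meets $B_x$, where $S_0=\emptyset$. By Lemma~\ref{lem:mac}(b) at a common point, together with~\eqref{eq:balls}, every neighbor satisfies
\begin{equation}\label{eq:nbr}
\tfrac1{16}M_x\subset M_y\subset32M_x.
\end{equation}
The cores of the neighbors thus lie in $x+CM_x$ and have volume at least $|M_x|/C$. They are disjoint within each level, so $x$ has at most $C$ neighbors.

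\emph{Step 2: the widths of the regions.} Let $r_x\le\sqrt u$ be the radius of the largest centered ball in $M_x$. By symmetry, $M_x$ lies in a slab of width $2r_x$. It also lies in $\sqrt u\,\mathbb B$, so $|M_x|\lesssim r_xu^{(d-1)/2}$. The cores are disjoint subsets of $[-1,2]^d$, so Lemmas~\ref{lem:mac}(b) and~\ref{lem:volume} give
\[
\sum_{x\in S_k}\frac1{|M_x|}\lesssim\sum_{x\in S_k}\int_{x+\theta M_x}\frac{dy}{|M_u(y)|^2}\lesssim u^{-d}.
\]
Combining the two estimates,
\begin{equation}\label{eq:slopes}
\sum_{x\in S_k}\frac u{r_x}\lesssim u\cdot u^{(d-1)/2}\cdot u^{-d}=u^{-(d-1)/2}.
\end{equation}

\emph{Step 3: the bumps.} For $x\in S_k$, let $\ell_x$ be an affine function supporting $\phi$ at $x$, and let $\|\cdot\|_x$ be the norm with unit ball $P_x$. Define
\[
g_x(z)=\ell_x(z)-u-3u\,(\|z-x\|_x-1)_+.
\]
This is a minimum of $2d+1$ affine functions. By Lemma~\ref{lem:mac}(a),
\begin{equation}\label{eq:g}
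g_x\le\phi-u\ \text{ everywhere},\qquad g_x\ge\phi-2u\ \text{ on }x+P_x,\qquad g_x\le\phi-4u\ \text{ outside }\operatorname{int}B_x.
\end{equation}
Put $\phi_k=\max_{x\in S_k}g_x$ for $k\ge1$, and $\phi_0=\min_Q\phi-1$. By the covering property, on $Q$ we have
\begin{equation}\label{eq:sandwich}
\phi-2^{1-k}\le\phi_k\le\phi-2^{-k}\qquad(k\ge0).
\end{equation}
In particular $\phi_{k-1}\le\phi_k$ on $Q$.

We pass from $\phi_{k-1}$ to $\phi_k$ by inserting the $g_x$ one at a time. Order $S_k$ arbitrarily, and define on $Q$
\[
h_x=\max\Big\{\phi_{k-1},\ \max_{y\in S_k,\ y<x}g_y\Big\},\qquad\psi_x=(g_x-h_x)_+.
\]
Let $\Psi_k=(\psi_x)_{x\in S_k}$. Its sum telescopes to $\phi_k-\phi_{k-1}$, so~\eqref{eq:sandwich} gives the approximation claim.

\emph{Step 4: properties (i)--(iii).} Since $h_x\ge\phi-4u$, \eqref{eq:g} shows that $0\le\psi_x\le3u$ and that $\psi_x$ vanishes outside $\operatorname{int}B_x$. Bumps of level $k$ that are nonzero at a common point belong to neighbors. This proves (i).

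If $y\in S_k\cup S_{k-1}$ is not a neighbor of $x$, then on $B_x\cap Q$ we have
\[
g_y\le\phi-4u\le\phi_{k-1}\quad(y\in S_k),\qquad g_y\le\phi-8u<\phi_{k-1}\quad(y\in S_{k-1}).
\]
Hence on $B_x\cap Q$, the function $h_x$ is the maximum of the $g_y$ over a fixed set of neighbors of $x$, together with the constant $\phi_0$ if $k=1$. It follows that $\{\psi_x>s\}$ is a bounded set described by a Boolean combination of at most $C$ linear inequalities. It is therefore a union of bounded, relatively open faces of an arrangement of at most $C$ hyperplanes. Barycentric subdivision splits each face into at most $C$ disjoint simplices. This proves (ii).

For (iii), let $y$ be a neighbor of $x$ and pick $z\in B_x\cap B_y$. By~\eqref{eq:nbr}, the set $z+\frac1{32}M_x$ lies in both $x+M_x$ and $y+M_y$. By Lemma~\ref{lem:mac}(a), $|\ell_x-\ell_y|\le2u$ on this set, which contains a ball of radius $r_x/32$. So $\operatorname{Lip}(\ell_x-\ell_y)\lesssim u/r_x$. The norms $\|\cdot\|_x$ and $\|\cdot\|_y$ are $C/r_x$-Lipschitz, again by~\eqref{eq:nbr}. Therefore $\operatorname{Lip}(g_x-g_y)\lesssim u/r_x$. When $k=1$ the same bound holds for $g_x-\phi_0$, because $\ell_x$ is $1$-Lipschitz and $u/r_x\ge1/\sqrt2$.

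On $B_x\cap Q$, the function $\psi_x$ is the positive part of the minimum of these differences, so it is $Cu/r_x$-Lipschitz there. It is continuous on the convex set $Q$ and vanishes outside $\operatorname{int}B_x$, so the same bound holds on all of $Q$. Take $\lambda_{\psi_x}=Cu/r_x\ge\sqrt u$. Then~\eqref{eq:slopes} gives (iii).
\end{proof}

\section{Extension to Manifolds}\label{app:manifold}

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
In this proof constants may depend on $\Xs$. Choose finitely many charts $\kappa_i:U_i\to\R^d$ covering $\Xs$, whose images are disjoint open balls in $Q$. Choose a smooth partition of unity $(\chi_i)$ with $\chi_i$ compactly supported in $U_i$.

Each worker independently replaces each sample $x$ by $\kappa_i(x)$, where $i$ is drawn with probability $\chi_i(x)$. Write $\mu^\sharp$ for the law on $Q$ obtained from $\mu$ in this way. If $f$ is $1$-Lipschitz on $Q$ and $f(0)=0$, then $\sum_i\chi_i\cdot(f\circ\kappa_i)$ is $C$-Lipschitz on $\Xs$. Hence $W_1(\mu^\sharp,\nu^\sharp)\lesssim W_1(\mu,\nu)$. The workers solve~\eqref{eq:lp} on the transformed samples, and~\eqref{eq:zeta} holds with $\mu_{j,0}^\sharp$ in place of $\mu_{j,0}$.

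Choose smooth functions $\omega_i\ge0$, compactly supported in $\kappa_i(U_i)$ and equal to one on $\kappa_i(\operatorname{supp}\chi_i)$. Define a cost on $Q\times\Xs$ by
\[
c(z,y)=\sum_i\omega_i(z)\,\mathrm{dist}(\kappa_i^{-1}(z),y)^2,
\]
where each term is zero outside its ball. A transformed sample determines the original sample and has the same cost to every $y$. So $OT_c(\mu^\sharp,\nu)=W_2^2(\mu,\nu)$.

On compact subsets of a chart, $\mathrm{dist}(\cdot,y)^2$ is bounded and Lipschitz, and its distributional Hessian is at most $CI$, uniformly in $y$ (see~\cite[Section 3]{CMS} or~\cite[Chapter 10]{Villani}). By the product rule, multiplication by the smooth nonnegative function $\omega_i$ preserves these properties. Thus $c$ satisfies the hypothesis of Lemma~\ref{lem:reduce} with $\Lambda\lesssim1$.

The master minimizes $\frac1J\sum_jOT_c(\tilde\mu_j,\nu)$ over measures on a $1/N$-cover of $\Xs$ with at most $CN^d$ points. Restricting to this cover costs at most $C/N$. The last paragraph of the proof of Theorem~\ref{thm:upper} now gives~\eqref{eq:excess}.
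\end{proof}

\end{document}
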